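# Quasi-polynomial cost of a non-trivial concept in probabilistic FCA-based knowledge extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VKF method samples formal concepts by running a coupling Markov chain until its two components meet. If the context contains the negation of every attribute, one run takes polynomial mean time. We show that this guarantee does not extend to the time needed to obtain anything other than the top or the bottom of the lattice. For $k$ objects and $n$ non-constant original attributes, with $n$ large and $2n\le k\le 2^{\sqrt n}$, the worst-case mean number of runs per non-trivial concept is

$$\exp\Theta\left(\frac{\ln^2k}{\ln(2\ln k/\ln n)}\right).$$

When $k$ is polynomial in $n$, this equals $k^{\Theta(\ln k)}$. The lower bound then holds on reduced contexts and for every adaptive rule of choosing between object steps and attribute steps. We also prove that, with negations, every concept generated by two objects is returned with at least inverse quasi-polynomial probability. Without negations this fails.

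**Keywords**

formal concept, coupling Markov chain, dichotomic scaling, output distribution, lower bound

## 1. Introduction

In the JSM-method of V.K. Finn [1], hypotheses about the causes of a target property arise as similarities of training examples. S.O. Kuznetsov [2] described these similarities in terms of Formal Concept Analysis (FCA) [3]. The Close-by-One algorithm [4] lists all concepts in polynomial time per concept, but the list may be exponentially long.

The VKF method of D.V. Vinogradov [5] replaces the list by a random sample. Each member of the sample is the point where two coupled random walks on the concept lattice first meet. Two results support the efficiency of this scheme.

The first concerns the size of the sample. A test object is $\varepsilon$-important if the hypotheses that predict it have total probability greater than $\varepsilon$. A sample of size $(n\ln2-\ln\delta)/\varepsilon$ predicts all such objects with probability $1-\delta$ [6]. The second concerns the mean length of one run. It was bounded for Boolean algebras and linear orders in [7]. A polynomial bound for dichotomized contexts, in which every attribute comes with its negation, was given in [8] (see also [9]). On this basis [8] calls the scheme fully polynomial.

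These results do not say how small $\varepsilon$ must be before anything is learned. A run may end at the top concept, which has no attributes, or at the bottom concept, which has no objects. To remove the dependence on $\varepsilon$, one would at least need some other concept to be returned with inverse polynomial probability.

We show that this improvement is impossible, and we determine what holds instead. We keep the assumptions of [8]: the context is dichotomized, has no constant attribute, and satisfies $2n\le k$.

- For large $n$ and $k\le2^{\sqrt n}$, we find the worst-case number of runs per non-trivial concept up to a constant factor in the exponent. For larger $k$, the exponents in our bounds differ by a factor $O(\sqrt{\ln n})$ (Theorem 1 and Corollary 1).
- For $k$ polynomial in $n$, no change of the balance between objects and attributes removes the lower bound, even an adaptive one (Theorem 2).
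- Whatever the counter-examples, if a hypothesis exists, then one is found in a quasi-polynomial mean number of runs (Theorem 3). Without negations, exponentially many runs may be needed (Example 2).

It is well known that the first meeting point of coupled chains is a biased sample; see Propp and Wilson [10]. A different chain on concepts, with a prescribed stationary distribution, was studied in [11]. We know of no published worst-case bound on the probability that the VKF chain returns a non-trivial concept.

Several of our tools are classical. Isolating a row by repeated halving comes from the theory of teaching and witness sets [12, 13]. We also use greedy covering [14], and the rounds in Lemma 3 resemble the clique versus independent set protocol of Yannakakis [15]. The random matrix in our construction combines the independent families of Kleitman and Spencer [16] with a weakened form of cover-free families [17].

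## 2. Background

### 2.1. Basic definitions and facts of FCA

A **context** $(G,M,I)$ consists of finite sets of **objects** $G$ and **attributes** $M$, and a relation $I\subseteq G\times M$. Its **dichotomization** has the attribute set $M^+=M\sqcup\{\neg m:m\in M\}$, where an object has $\neg m$ exactly when it lacks $m$. We call the elements of $M^+$ **literals** and put $\neg\neg m=m$. A set of literals is **consistent** if it contains no pair $m,\neg m$. We write

$$k=|G|,\qquad n=|M|,\qquad N=k+2n .$$

All contexts below are dichotomized, except in Example 2.

For $A\subseteq G$, let $A'$ be the set of literals shared by all objects of $A$. For $B\subseteq M^+$, let $B'$ be the set of objects having all literals of $B$. We omit braces for singletons and call $g'$ the **row** of $g$. A **concept** is a pair $(A,B)$ with $A'=B$ and $B'=A$; it has **extent** $A$ and **intent** $B$. A set $S\subseteq G$ **generates** the concept $(S'',S')$.

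Ordered by inclusion of extents, the concepts form a lattice with bottom $\bot=(\emptyset,M^+)$ and top $\top=(G,G')$. All other concepts are **proper**. A context is **reduced** if it has no repeated rows or columns, every object concept is join-irreducible, and every attribute concept is meet-irreducible.

A **$(k,n)$-context** is a dichotomized context with $G'=\emptyset$ and $4\le2n\le k$. Repeated rows are allowed unless the context is said to be reduced.

### 2.2. Random walks by coupled Markov chain

We call the elements of $G\sqcup M^+$ **letters**. An object $g$ and a literal $x$ act on concepts by

$$CbO((A,B),g)=((A\cup\{g\})'',\,B\cap g'),\qquad CbO((A,B),x)=(A\cap x',\,(B\cup\{x\})'').$$

> $X:=\bot$; $Y:=\top$;
> **while** $X\ne Y$ **do**
> &emsp;draw a letter $z$ uniformly at random;
> &emsp;$X:=CbO(X,z)$; $Y:=CbO(Y,z)$;
> **end**
> **return** $X$

**Algorithm 1:** The coupling Markov chain of [5, 8]

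Both operations are monotone, so $X\le Y$ at all times. We call $X$ the **lower** and $Y$ the **upper** concept. Two consecutive letters $x,\neg x$ send both to $\bot$, so the mean length of a run is at most $N^2/n$.

Let $\pi(c)$ be the probability that a run returns the concept $c$, and let

$$p=1-\pi(\bot)-\pi(\top).$$

The mean number of independent runs until a proper concept appears is $1/p$.

A word **yields** $c$ if Algorithm 1, fed with its letters, stops at or before the last letter and returns $c$. If a word of length $t$ yields $c$, then

$$\pi(c)\ge N^{-t}.\tag{1}$$

**Example 1.** *Let $g_1,g_2,g_3,g_4$ have the values $11,10,01,00$ on the attributes $m_1,m_2$, as in [8]. The word $m_1g_1g_2$ yields the proper concept $(\{g_1,g_2\},\{m_1\})$. The shorter words $g_1g_4$ and $m_1\neg m_1$ yield $\top$ and $\bot$.*

## 3. Technical Tools

Put

$$\rho=\frac{\ln k}{\ln n},\qquad \varphi=\frac{\ln k}{\ln(2\rho)},\qquad \psi=\min\left\{\varphi,\sqrt{\frac n{\ln n}}\right\}.$$

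For $\rho\ge1$ we have $\ln(2\rho)\le\rho$ and $\ln(2\rho)\le\frac32\sqrt\rho$. Hence

$$\varphi\ge\ln n,\qquad \varphi\ge\tfrac23\sqrt\rho\,\ln n=\tfrac23\sqrt{\ln k\,\ln n}.\tag{2}$$

The three lemmas of this section construct short words.

**Lemma 1.** *In every $(k,n)$-context, some word of length at most $5\varphi+3$ yields a proper concept.*

*Proof.* Put $\beta=2\sqrt\rho$ and begin with any literal. Since $G'=\emptyset$, the upper concept becomes proper. Denote the current upper extent by $A$. As long as some literal $x$ satisfies $0<|A\cap x'|\le|A|/\beta$, apply it. This happens at most $\ln k/\ln\beta\le2\varphi$ times. The upper concept stays proper and the lower one stays $\bot$.

Now every literal outside $A'$ fails on more than $|A|/\beta$ objects of $A$, since otherwise its negation could be applied. From here on we apply only objects of $A$, so the upper concept does not change.

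Let $U$ be the lower intent with $A'$ removed. After one object, $|U|\le n$. By averaging, while $U\neq\emptyset$ some object of $A$ lacks more than $|U|/\beta$ literals of $U$. So at most $\lceil\beta\ln n\rceil$ further objects make $U$ empty, and then the two concepts coincide. By (2), $\beta\ln n\le3\varphi$. The total length is at most $1+2\varphi+1+(3\varphi+1)$. □

**Lemma 2.** *In every $(k,n)$-context, some word of length at most $\sqrt{2n}+3$ yields a proper concept.*

*Proof.* Fix a literal $x$, put $A=x'$, choose $g_0\in A$, and let $U_0=g_0'\setminus A'$. While $U_i\ne\emptyset$, choose $g_{i+1}\in A$ lacking the largest possible number $e_i$ of literals of $U_i$, and put $U_{i+1}=U_i\cap g_{i+1}'$. After the word $xg_0\dots g_i$, the upper extent is $A$ and the lower extent is $A\cap U_i'$.

Let $J=\lceil\sqrt{2n}\rceil$. If $U_i=\emptyset$ for some $i\le J$, this word has length at most $J+2$ and yields $(A,A')$.

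Otherwise $\sum_{i<J}e_i\le n<\sum_{i<J}(J-i)$, so $e_i\le J-i-1$ for some $i<J$. Apply $xg_0\dots g_{i+1}$ and then the negations of the $e_i$ literals in $U_i\setminus U_{i+1}$. This takes at most $J+2$ letters. Every object left in the upper extent lacks these $e_i$ literals. By maximality of $e_i$ it has all literals of $U_{i+1}$, so it lies in the lower extent too. After each letter the upper extent lies between $\{g_{i+1}\}$ and $A$, so the first coincidence occurs at a proper concept. □

The next lemma reaches a prescribed concept. Applying the literals of its intent one by one may take about $n$ steps, so the word makes detours through objects outside its extent.

**Lemma 3.** *In a dichotomized context, every concept generated by $j\ge1$ objects is yielded by a word of length at most $(\log_2k+1)(2\log_2k+2+j)$.*

*Proof.* Let the concept be $c=(A,B)$, and put $\Delta(g)=B\setminus g'$. Thus $\Delta(g)=\emptyset$ exactly when $g\in A$. First apply the $j$ generators, so that $X=c$. If $c=\top$, we are done.

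The rest of the word consists of rounds. At the start of a round, $X=c$ and the upper extent is $A\sqcup Z$ with $Z\ne\emptyset$. Call $g\in Z$ *high* if $\Delta(f)\subseteq\Delta(g)$ for more than half of the objects $f\in Z$. A round has three parts.

1. Let $H$ be the set of high objects still in the upper extent. If $H\ne\emptyset$, then by averaging some $f\in Z$ satisfies $\Delta(f)\subseteq\Delta(g)$ for more than half of the $g\in H$. Apply a literal of $\Delta(f)$. It removes these objects and preserves $X=c$. At most $\log_2k+1$ such literals make $H$ empty. If the upper extent becomes $A$, the algorithm returns $c$.

2. Otherwise choose a remaining object $g\notin A$ and a literal $x\in\Delta(g)$, and apply $\neg x$. Now $X=\bot$, and the upper extent is a non-empty subset of $Z$ without high objects. While it contains two different rows, choose an attribute on which they differ and apply whichever of its two literals holds on at most half of the extent. After at most $\log_2k$ such steps, the upper intent is the row of an object $h\in Z$ that is not high.

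3. Apply the $j$ generators. Then $X=c$, and the upper extent is
$$(A\cup\{h\})''=\{f:\Delta(f)\subseteq\Delta(h)\}\subseteq A\sqcup Z.$$

During parts 2 and 3, the object $h$ is in the upper extent and not in the lower one, so the algorithm does not stop. The new set $Z$ is non-empty. It has at most half the size of the old one, because $h$ is not high. Hence at most $\log_2k$ rounds are completed, and the next one returns $c$ in part 1. Adding the lengths gives the bound. □

## 4. Main result

We now construct contexts in which almost all letters are of a kind that quickly ends a run at a trivial concept. The few remaining letters, called rare, are arranged so that every proper output needs many of them.

In the construction $k\ge2n$, and $n$ exceeds a sufficiently large absolute constant. Asymptotic notation refers to $n\to\infty$ and is uniform in $k$. We distinguish two cases:

- **case (a):** $\log_2k\le n^{1/4}$, where we put $d=\lceil\log_2k\rceil$;
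- **case (b):** $\log_2k>n^{1/4}$, where we put $d=2$.

The other parameters are

$$L=\lfloor\psi/100\rfloor,\qquad q=\min\{\lceil2\rho\rceil,L\},\qquad \theta=(1-1/q)^{2L},\qquad b=\lceil80L^2\theta^{-1}\ln q\rceil,$$

$$D=2\lceil\log_2n\rceil+2,\qquad k_1=Dq^{3L},\qquad n_1=2db.$$

**Lemma 4.** *We have $2\le q\le L$, $\ln n=O(L)$, and*

$$2dk_1\le q^{4L},\qquad \max\{k_1,n_1\}\le k^{0.08},\qquad 2L\le n_1\le0.9n.$$

*In case (a), moreover, $n_1=O(n^{0.03}\ln^3k)$.*

*Proof.* By (2), $\psi\ge\ln n$. So $L\to\infty$, $2\le q\le L$, and both $\ln n$ and $D$ are $O(L)$. The second inequality in (2) and the definition of case (a) give $d=O(L^2)$. Therefore $2dD\le2^L$ and $2dk_1\le q^{4L}$. The bound $n_1\ge2L$ is clear.

Since $q\le2\rho+1\le(2\rho)^2$, we have $L\ln q\le(\ln k)/50$. Hence $k_1\le k^{0.08}$. Next,

$$\ln\theta^{-1}\le\frac{4L}q\le\max\left\{4,\frac{\ln n}{50\ln(2\rho)}\right\}.$$

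In case (a) this gives $\theta^{-1}=O(n^{0.03})$, so $n_1=O(n^{0.03}\ln^3k)$. This is $O(n^{0.78})$, and it is at most $k^{0.08}$.

In case (b) we have $2\rho\ge n^{1/5}$, so $\theta^{-1}\le e^4$. Also $L^2\ln q\le10^{-4}n/2$, because $q\le L\le\sqrt n$. Thus $n_1=4b\le0.016e^4n+4\le0.9n$. Finally, $n<(\log_2k)^4\le k^{0.08}$. □

**Objects.** Every object has a **type** in $\{0,\dots,D-1\}$. There are $k_1$ **rare objects**, $q^{3L}$ of each type. The other $k-k_1$ objects are **frequent**. Each frequent object has a label $u\in\{0,1\}^d$, and its type is $u_1$.

We assign these labels in groups $(0,v),(0,\bar v),(1,v),(1,\bar v)$, where $\bar v$ is the complement of $v\in\{0,1\}^{d-1}$. The last group may be incomplete. In case (a) no group is repeated, which is possible since $2^d\ge k$.

**Attributes.** There are $n_1$ **rare attributes**. They form $2d$ **blocks** $M_{i,a}$ of size $b$, where $1\le i\le d$ and $a\in\{0,1\}$. The other $n-n_1$ attributes are **frequent**. They are labelled by distinct sets $F$ of $D/2$ types with $1\in F$ and $0\notin F$. There are $\binom{D-2}{D/2-1}\ge n$ such sets. We use them in pairs that are complementary on $\{2,\dots,D-1\}$, with at most one unpaired set. A literal is rare or frequent according to its attribute.

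**Incidence.**

- An object has the frequent attribute $F$ exactly when its type is in $F$.
- A frequent object with label $u$ has all attributes of $M_{i,a}$ if $u_i=a$, and none of them otherwise.
- The incidence between rare objects and rare attributes is given by Lemma 5 below.

The first two rules imply:

> $(*)$ On frequent objects, every literal is equivalent to a condition of the form $u_i=a$.

So every literal holds on at least $k/3$ objects, and we obtain a $(k,n)$-context.

Say that a rare object $h$ is **covered** by a set $S$ of rare objects if there is a block in which every attribute of $h$ belongs to some member of $S$.

**Lemma 5.** *The incidence between rare objects and rare attributes can be chosen so that:*

1. *every consistent set of at most $2L$ rare literals holds on some rare object of each type;*
2. *there is no sequence of $2L$ distinct rare objects in which each of the last $L$ is covered by the set of its predecessors;*
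3. *rare objects have distinct rows, and each has an attribute in every block.*

*In case (a) the resulting dichotomized context is reduced.*

*Proof.* Give each rare object each rare attribute independently with probability $1/q$.

For property 1 it suffices to consider sets of exactly $2L$ literals. Such a set holds on a given rare object with probability at least $q^{-2L}$. So the property fails with probability at most $D(2n)^{2L}\exp(-q^L)=o(1)$.

For property 2, fix a block and $2L$ rare objects. The number of attributes of the block that belong to none of these objects is binomial with mean $b\theta$. By the Chernoff bound, it is below $b\theta/2$ with probability at most $e^{-b\theta/8}\le q^{-10L^2}$. There are at most $2dk_1^{2L}\le q^{8L^2}$ choices. Hence, with probability $1-o(1)$, every set of at most $2L$ rare objects misses at least $b\theta/2$ attributes of every block.

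Now fix a sequence $h_1,\dots,h_{2L}$ and a block for each $i>L$. Let $E_i$ be the event that $h_1,\dots,h_{i-1}$ miss at least $b\theta/2$ attributes of that block and $h_i$ has none of the missed attributes. Given the preceding rows, $E_i$ has probability at most

$$(1-1/q)^{b\theta/2}\le\exp(-40L^2q^{-1}\ln q)\le q^{-40L}.$$

So all $L$ events occur with probability at most $q^{-40L^2}$. There are at most $k_1^{2L}(2d)^L\le q^{8L^2}$ choices of the sequence and blocks. Thus property 2 fails with probability $o(1)$.

Two independent entries agree with probability at most $1-1/q$. So property 3 fails with probability at most $(k_1^2+2dk_1)(1-1/q)^b\le2q^{8L-80L}=o(1)$. A suitable incidence therefore exists.

Consider case (a). Frequent objects have distinct labels, and each has no attribute in some block. Together with property 3, this shows that all rows are distinct. In a dichotomized context it follows that the object concepts are distinct atoms.

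For any two distinct literals $x,y$, some object has $x$ and lacks $y$. If at least one of them is rare, this follows from property 1, applied to a suitable type. If both are frequent, they correspond to different sets of $D/2$ types. Hence the attribute concepts are distinct coatoms, and the context is reduced. □

Denote the constructed context by $\mathbb K_{k,n}$.

**Lemma 6.** *In $\mathbb K_{k,n}$, a run that returns a proper concept draws more than $L$ rare letters, however many frequent letters it draws.*

*Proof.* Suppose that such a run draws at most $L$ rare letters. Since its output is proper, $Y\ne\bot$ and $X\ne\top$ at all times. We compare the numbers of rare objects in the two extents.

*The upper extent contains at least $2L$ rare objects.* Let $W$ be the set of rare literals drawn in the run. We claim that every rare literal of the upper intent lies in $W$. This holds initially, and an object step can only shrink the intent.

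After a literal step the intent is $B''$, where $B$ is the old intent together with the new literal. The set $B_1$ of rare literals of $B$ lies in $W$. Since $Y\ne\bot$, there is an object $g\in B'$. So $B_1$ is consistent, and all frequent literals of $B$ hold on every object of the same type as $g$.

If $x\notin B_1$ is a rare literal, then $B_1\cup\{\neg x\}$ is consistent and has at most $L+1$ elements. Property 1, applied to the type of $g$, gives an object of $B'$ lacking $x$. Thus $x\notin B''$, which proves the claim.

At any moment, therefore, the upper intent contains at most $L$ rare literals. Choose $L$ rare attributes that do not occur in them, and a type present in the upper extent. By property 1, each of the $2^L$ patterns on these attributes occurs on a rare object of that type in the extent. This gives at least $2^L\ge2L$ rare objects.

*The lower extent contains fewer than $2L$ rare objects.* Start with the set of rare objects drawn in the run. Add rare objects covered by the current set, one at a time, for as long as possible. By property 2, the final set $S$ has fewer than $2L$ elements. We claim that every rare object of the lower extent lies in $S$. This holds initially, and a literal step can only shrink the extent.

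After an object step the extent is $A''$, where $A$ is the old extent together with the new object. All rare objects of $A$ lie in $S$. Since $X\ne\top$, the objects of $A$ share a literal. By $(*)$, there are $i$ and $a$ such that all frequent objects of $A$ satisfy $u_i=a$. None of them has an attribute in the block $M_{i,1-a}$.

Let $h\in A''$ be rare, and let $m$ be an attribute of $h$ in this block. Then $\neg m\notin A'$, so some object of $A$ has $m$. That object must be rare, so it lies in $S$. Thus $h$ is covered by $S$, and $h\in S$. This proves the claim.

The two extents never coincide, a contradiction. □

**Theorem 1.** *Every $(k,n)$-context satisfies*

$$p\ge N^{-\min\{5\varphi,\sqrt{2n}\}-3}.$$

*Conversely, there is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $k\ge2n$, the $(k,n)$-context $\mathbb K_{k,n}$ satisfies*

$$p\le k^{-\psi/200},$$

*although the mean length of a run on it is $O(\ln^3k)$. This context is reduced if $\log_2k\le n^{1/4}$.*

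*Proof.* The first bound follows from (1) and Lemmas 1 and 2.

For the second, put

$$r=\lceil\log_{3/2}(4\max\{d,D\})\rceil .\tag{3}$$

Each step draws a frequent object with probability $(k-k_1)/N\ge1/3$. Each condition $u_i=a$ holds on at most $2/3$ of the frequent objects. So, given that $r$ consecutive letters are frequent objects, they agree in some coordinate with probability at most $2d(2/3)^r\le1/2$. If they agree in none, then by $(*)$ they share no literal. The lower concept then reaches $\top$, and the run has stopped.

From any state, therefore, the run stops within $r$ steps with probability at least $3^{-r}/2$. Its mean remaining length is at most $2r3^r=O(\ln^3k)$, because $\max\{d,D\}=O(\ln k)$ and $\log_{3/2}3<3$.

Each step draws a rare letter with probability $(k_1+2n_1)/N\le3k^{-0.92}$, independently of the past. Hence, from any state, the mean number of rare letters in the rest of the run is $O(k^{-0.92}\ln^3k)\le k^{-1/2}$. This also bounds the probability of drawing at least one more.

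Apply the strong Markov property at the successive rare letters. The run contains at least $L+1$ of them with probability at most $k^{-(L+1)/2}\le k^{-\psi/200}$. Lemma 6 completes the proof. □

**Corollary 1.** *Let $R(k,n)$ be the maximum of $1/p$ over all $(k,n)$-contexts, and let $n$ be sufficiently large. If $2n\le k\le2^{\sqrt n}$, then*

$$\ln R(k,n)=\Theta\left(\frac{\ln^2k}{\ln(2\ln k/\ln n)}\right).$$

*If $k\ge2^n$, then $k^{\sqrt{n/\ln n}/200}\le R(k,n)\le(2k)^{\sqrt{2n}+3}$.*

*Proof.* We have $N\le2k$ and $\varphi=\rho\ln n/\ln(2\rho)$. The function $\rho/\ln(2\rho)$ is bounded on $[1,e/2]$ and increasing afterwards. In the first range this gives $\varphi=O(\sqrt n/\ln n)$, so $\psi=\varphi$. In the second it gives $\varphi=\Omega(n/\ln n)$, so $\psi=\sqrt{n/\ln n}$. Now apply Theorem 1. □

For $k=3^n$, the lattice has at most $k+1$ concepts, since every intent other than $M^+$ is consistent. Close-by-One then lists the whole lattice of $\mathbb K_{k,n}$ in polynomial time, while Algorithm 1 needs superpolynomially many runs to return one proper concept. Rows are necessarily repeated in this range.

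One might try to avoid trivial outputs by drawing objects and literals in other proportions. A **side rule** decides before each step whether an object or a literal will be drawn. It may use the context, the whole history and its own random choices. The letter is then uniform on the chosen side, and the run still stops at the first coincidence.

**Theorem 2.** *Fix $\alpha>1$. For all sufficiently large $n$, all $k$ with $2n\le k\le n^\alpha$, and every side rule, a run on the reduced context $\mathbb K_{k,n}$ returns a proper concept with probability at most $n^{-(\ln n)/200}$.*

*Proof.* We are in case (a). By Lemma 4, rare letters form a fraction at most $n^{-0.9}$ of each side.

Condition on any history. Represent the future draws by two independent streams of uniform letters, one of objects and one of literals, which the rule reads in some order. With $r$ as in (3), consider two events.

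- The first $r$ objects are frequent, have $u_1=0$, and agree in no other coordinate. The next object is frequent and has $u_1=1$.
- The first $r$ literals are negations of frequent attributes whose labels together contain all types except $0$. The next literal is a frequent attribute without negation.

Among the frequent objects with $u_1=0$, each value of any other coordinate has share at most $2/3$. Each type other than $0$ is absent from at most $2/3$ of the attribute labels. So each event has probability at least $3^{-r-1}/2$.

Suppose that both occur. Within $2r+1$ steps the rule reaches the $(r+1)$-st letter of one stream. Before that moment, all objects read have all literals read. Hence the objects read stay in the lower extent, and the literals read stay in the upper intent.

If the letter reached is an object, the lower extent now contains $r+1$ objects with no common literal, so $X=\top$. If it is a literal, the upper intent contains $r+1$ literals with no common object, so $Y=\bot$. In both cases the run has stopped.

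After any history, the mean remaining length is thus at most $4(2r+1)9^{r+1}=(\ln n)^{O(1)}$. The conditional probability of another rare letter is then at most $n^{-1/2}$. Lemma 6 depends only on the sequence of letters, so a proper output has probability at most $n^{-(L+1)/2}$. Finally, $L+1>\psi/100\ge(\ln n)/100$. □

It remains to interpret these bounds for learning. Given a set of counter-examples, a **hypothesis** is a proper concept with at least two objects whose intent is contained in the row of no counter-example. It predicts the objects whose rows contain its intent.

In $\mathbb K_{k,n}$, take as the only counter-example an object with no original attribute. Every original attribute then defines a hypothesis supported by at least $k/3$ training objects, and these hypotheses predict all training objects. Yet no object is $\varepsilon$-important with respect to the distribution $\pi$ when $\varepsilon\ge k^{-\psi/200}$. The guarantee of [6], with the sample counted in runs, remains true here but is empty for every inverse polynomial $\varepsilon$.

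In the other direction, counter-examples cannot raise the cost of one hypothesis above the quasi-polynomial level.

**Theorem 3.** *In every dichotomized context, each concept $c$ generated by two objects satisfies*

$$\pi(c)\ge N^{-2(\log_2k+1)(\log_2k+2)}.$$

*Consequently, for any set of counter-examples that admits a hypothesis, the mean number of runs until a hypothesis is returned is at most $N^{2(\log_2k+1)(\log_2k+2)}$.*

*Proof.* The first statement follows from (1) and Lemma 3 with $j=2$. Two objects of a hypothesis generate a concept whose intent contains the intent of that hypothesis. This concept is a hypothesis too. □

**Example 2.** *Negations are needed for Theorem 3. For $t\ge3$, take objects $g_1,\dots,g_t,f_1,\dots,f_t$ and attributes $m_1,\dots,m_t,e_1,\dots,e_t$, without negations or counter-examples. Let $g_i$ have exactly the $m_j$ with $j\ne i$, and let $f_i$ have only $e_i$. The extents are $G$, the singletons $\{f_j\}$, and the proper subsets of $\{g_1,\dots,g_t\}$. In particular, $g_1$ and $g_2$ generate a hypothesis.*

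*Suppose that a run draws neither $g_i$ nor $m_i$. By induction up to the stopping time, the lower extent omits $g_i$ or equals $G$, while the upper extent contains $g_i$ or lies in some $\{f_j\}$. So the output is not a hypothesis.*

*Returning a hypothesis therefore takes at least $t$ steps. Any two consecutive steps draw two different objects $f_j$ with probability at least $1/24$, and this ends the run. Hence a hypothesis is returned with probability at most $(23/24)^{\lfloor(t-1)/2\rfloor}$.*

## 5. Conclusion

On dichotomized contexts, a run of the coupling chain has polynomial mean length, but obtaining one proper concept may take quasi-polynomially many runs. For large $n$ and $2n\le k\le2^{\sqrt n}$, we have determined this cost up to a constant factor in the exponent. For $k$ polynomial in $n$, neither reducing the context nor rebalancing the two kinds of steps makes it polynomial.

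The lower bound concerns sampling at the first coincidence, since proper concepts are easy to find by other means. Negations still give a real gain: they lower the worst-case cost of a hypothesis from exponential to quasi-polynomial.

Two gaps remain. For $k\ge2^n$, we have only placed $\log_kR(k,n)$ between the orders $\sqrt{n/\ln n}$ and $\sqrt n$. For arbitrary counter-examples and $k\ge2n$ polynomial in $n$, the worst-case number of runs per hypothesis lies between $k^{\Omega(\ln k)}$ and $k^{O(\ln^2k)}$.
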